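# The cost curve of weighted interval splitting: tight bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ weighted intervals on a line, let $\mathrm{opt}(k)$ be the least possible maximum cost of a segment when the line is cut at $k$ points, where a segment costs the total weight of the intervals it meets. One such value is known to be computable in $O(n\log n)$ time. For polynomially bounded integer weights, we compute $\mathrm{opt}(1),\dots,\mathrm{opt}(K)$ in $\tilde O(n+\min\{K^2,n\sqrt K\})$ time. We prove that, under the Strong Exponential Time Hypothesis, the exponent is optimal for every $K=\lceil n^\kappa\rceil$ with $0<\kappa\le1$. Under this hypothesis the whole curve therefore needs $n^{3/2-o(1)}$ time, whereas $O(n\log n)$ time suffices for unit weights.

*Keywords:* Interval splitting; Load balancing; Lower bounds; Fine-grained complexity; Temporal databases

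## 1. Introduction

We ask how many instances of the interval splitting problem, on the same intervals but with different numbers of splitters, can be solved for about the price of one.

Let $\mathcal I$ be a set of $n$ closed intervals of positive length on the real line, with non-negative weights of total $W$. The *cost* $C(x,y)$ of an open segment $(x,y)$ is the total weight of the intervals that meet it. Any $k$ points, called *splitters*, cut the line into $k+1$ open segments. Let $\mathrm{opt}(k)$ be the minimum, over all choices of $k$ splitters, of the largest cost of a segment. Given $K\le n$, the *cost curve problem* asks for $\mathrm{opt}(1),\dots,\mathrm{opt}(K)$.

Le et al. [10] computed a single value $\mathrm{opt}(k)$ in $O(n\log n)$ time for unit weights. Cao, Li, Li and Wang [4] obtained the same bound for arbitrary weights, and repeating their algorithm gives the curve in $O(Kn\log n)$ time. We prove the following.

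* For integer weights, the curve can be computed in $O(n\log n+\min\{K^2,n\sqrt K\}\log n\log W)$ time. For unit weights, $O(n\log n)$ time is enough (Theorem 1).
* Fix $\kappa\in(1/2,1]$ and $\varepsilon>0$. Under the Strong Exponential Time Hypothesis (SETH), the curve for $K=\lceil n^\kappa\rceil$ cannot be computed in $O(n^{\min\{2\kappa,\,1+\kappa/2\}-\varepsilon})$ time, even for integer weights in $[0,n]$ (Theorem 2).

The lower bound is the main result. For polynomially bounded integer weights and under SETH, the two bounds determine the exponent:

| Range of $K$ | Time, up to $n^{o(1)}$ factors |
|---|---|
| $K\le n^{1/2}$ | $n$ |
| $n^{1/2}\le K\le n^{2/3}$ | $K^2$ |
| $n^{2/3}\le K\le n$ | $n\sqrt K$ |

In this setting, the near-linear running time of [4] extends to the first $\sqrt n$ values of $k$ and essentially no further. Weights, which add nothing to the known time bound for one value of $k$, make the whole curve polynomially harder. Our hard instances use overlapping intervals, and we leave the case of disjoint intervals open.

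### 1.1. Applications and related work

Interval splitting arises when a temporal database is distributed over machines by time range [4,10]. The curve tells an operator what peak load each cluster size would give. Le et al. [10] also consider preprocessing the intervals for queries that specify $k$. Corollary 1 gives conditional limits on such preprocessing in the weighted case.

For disjoint intervals, computing $\mathrm{opt}(k)$ is min-max path partitioning, which takes linear time for one $k$ (see [5]). Ross and Cieslewicz [11] find optimal splitters for sorted points in $O(k\log^2n)$ time. Conditional lower bounds are known for some other problems on the line that ask for all values of a parameter, such as smallest $k$-enclosing intervals [6] and partial matchings [2]. Those bounds come from $(\min,+)$-convolution. We know of no earlier polynomially superlinear lower bound for the cost curve.

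SETH [9] states that there is no $\delta>0$ such that, for every $r$, satisfiability of $r$-CNF formulas with $\nu$ variables can be decided in $O(2^{(1-\delta)\nu})$ time. We need only the weaker assumption in which $r$-CNF formulas are replaced by arbitrary AND/OR/NOT formulas of size $O(\nu^r)$. We call it *Formula-SETH*. Assumptions of this kind were advocated by Abboud et al. [1].

Two ingredients of our reduction are borrowed. Encoding truth assignments by residues modulo small primes goes back to Stockmeyer and Meyer [12]. Evaluating formulas by order-preserving maps is in the spirit of the planar branching programs of Barrington et al. [3]. Our upper bounds combine standard techniques.

### 1.2. Our approaches

For a threshold $c$, the greedy decision algorithm jumps along the line, making each segment as long as possible. We build intervals on which these jumps follow arithmetic progressions. For a parameter $w$, about $w^2$ thresholds give different progressions with differences close to $w$. A small displacement from the progression serves as memory. With this memory, a stretch of about $w$ intervals makes the runs test about $w^2$ different assignments of a formula.

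The main obstacle is that a successful run ends only a tiny fraction of a jump ahead of an unsuccessful one, while the curve records only whole numbers of jumps. Since jumps preserve order, magnifying the lead of some runs tends to erase the lead of others. We give a gadget of size $O(w^2)$ that doubles the lead of almost all runs. It treats the thresholds in groups, and within a group the progressions are rarely adjacent. After $\log w$ such gadgets, a constant fraction of the outcomes can be read from the curve.

Section 2 describes the greedy map and shows how freely it can be prescribed. Section 3 gives the algorithms, and Section 4 proves the lower bound.

## 2. Preliminaries

We use the word RAM model. Logarithms are to base 2, and $\tilde O$ hides polylogarithmic factors.

Let $L(y)$ be the weight of the intervals with left endpoint less than $y$, and let $R(x)$ be the weight of those with right endpoint at most $x$. For $x<y$,
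$$C(x,y)=L(y)-R(x).\tag{1}$$
This is a form of the identity behind [4, Lemma 4].

Let $e_0<\dots<e_N$ be any list of points that includes all endpoints. Put $a_i=R(e_i)$ and $b_i=L(e_i)$. Since $a_0=0$ and $b_N=W$, the points $e_0$ and $e_N$ can stand for $-\infty$ and $+\infty$. Moving a splitter left to the nearest $e_i$ preserves $R$ and does not increase $L$. So splitters may be restricted to the list, as in [4, Lemma 1].

For $c\ge0$, the *greedy map* $f_c$ sends $i$ to the largest $j\ge i$ such that $j=i$ or $b_j-a_i\le c$. We call one application a *jump*.

**Observation 1.** *$\mathrm{opt}(k)\le c$ if and only if $f_c^{k+1}(0)=N$.*

Indeed, $f_c$ is nondecreasing, so by induction $t$ jumps reach at least the $t$-th splitter of any solution of cost at most $c$. Conversely, jumps that reach $N$ form a solution, and extra splitters do no harm.

For the lower bound it is convenient to prescribe the jumps directly. Fix a positive integer $M$. A *layout* is a list of integer *points* $x_0<\dots<x_N$, with consecutive differences at most $M$, together with a nondecreasing integer function $\alpha$ on the points such that
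$$x-M\le\alpha(x)\le x+2M.$$
For $c\ge M$, let $F_c(x)$ be the largest point that is at most $\alpha(x)+c$. Note that $F_c(x)\ge x$. The *run* of $c$ is the sequence $x_0,F_c(x_0),F_c^2(x_0),\dots$.

**Lemma 1.** *From a layout one can construct, in $O(N)$ time, at most $2N$ intervals with integer weights at most $4M$ such that, for all $k\ge1$ and $c\ge M$,*
$$\mathrm{opt}(k)\le c+2M\iff F_c^{k+1}(x_0)=x_N .$$

**Proof.** Put $b'_j=x_j+2M$ for all $j$, put $a'_j=\alpha(x_j)$ for $j<N$, and put $a'_N=b'_N$. Both sequences are nondecreasing, and $a'_j\le b'_j$. For each integer $z\in(a'_0,b'_N]$, take a unit-weight interval $[l(z),r(z)]$, where
$$l(z)=\min\{j\ge1:b'_j\ge z\}-1,\qquad r(z)=\min\{j:a'_j\ge z\}.$$
We have $r(z)\ge1$ and $b'_{r(z)}\ge z$, so $l(z)<r(z)$.

For integers $0\le i<j\le N$, this interval meets $(i,j)$ exactly when $a'_i<z\le b'_j$. Hence $C(i,j)=x_j+2M-\alpha(x_i)$, and the equivalence follows from Observation 1 with $e_i=i$.

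Both $l$ and $r$ are nondecreasing in $z$, so at most $2N$ distinct intervals occur. We replace equal intervals by one weighted interval, which can be done by merging the sequences $a'$ and $b'$. Each value of $l$ is taken at most $4M$ times, and this bounds the weights. □

The shared endpoints in this construction are inessential. Shrink all intervals at both ends by distinct amounts less than $1/2$. Costs between integers do not change. By (1), rounding every splitter to the nearest integer does not increase the maximum cost, so the curve is unchanged.

## 3. The upper bound

In this section the weights are integers and $W\ge2$. We take $e_0,\dots,e_N$ to be the distinct endpoints, and compute all $a_i$ and $b_i$ in $O(n\log n)$ time. One jump then takes $O(\log n)$ time by binary search.

**Lemma 2.** *Given $c_1,\dots,c_K\ge0$, one can decide for all $k\le K$ whether $\mathrm{opt}(k)\le c_k$ in $O(\min\{K^2,n\sqrt K\}\log n)$ total time.*

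**Proof.** Performing $k+1$ jumps for each $k$ gives the first bound.

For the second, we find for each threshold the number of jumps needed to reach $N$, or find that $N$ is never reached. Divide $0,\dots,N$ into $O(n/\sqrt K)$ ranges of at most $\lceil\sqrt K\rceil$ consecutive indices. Process the ranges from left to right, keeping the current index and jump count of each threshold.

For a range and a value $c$, define a forest on the range. The parent of $i$ is $f_c(i)$ if this index exceeds $i$ and lies in the range. Otherwise $i$ is a root. As $c$ increases, the parent of $i$ changes only at values $b_j-a_i$ where $j>i$ is in the range or immediately after it. We sweep through these $O(K)$ events and the $K$ thresholds in increasing order. Among equal values, events come first, in order of $j$.

We store each tree as its parenthesis sequence in a balanced search tree, which is the Euler tour representation (cf. [8]). Changing a parent takes $O(1)$ splits and concatenations, and a depth is a prefix sum. Thus parent changes, root queries and depth queries take $O(\log n)$ time.

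When the sweep reaches a threshold whose current index is in the range, we move that index to its root and add its depth to the jump count. If the root is $N$, this threshold is finished. Otherwise one more jump either leaves the range or shows that the greedy algorithm is stuck. Each range takes $O(K\log n)$ time. □

Running $K$ binary searches over $\{0,\dots,W\}$ in parallel now gives the curve with $O(\log W)$ calls to Lemma 2.

Small weights allow a faster method. Let $D=\max_i(b_{i+1}-a_i)$. No threshold below $D$ is feasible, and for $c\ge D$ the greedy algorithm is never stuck. If $c\ge D$ is an integer and $j=f_c(i)<N$, then
$$b_{j+1}\ge a_i+c+1\ge b_{i+1}+(c-D+1).$$
So $N$ is reached within $W/(c-D+1)+1$ jumps. A table that stores, for each $z\le W$, the last $j$ with $b_j\le z$ makes a jump take constant time. We can therefore simulate all of $c=D,\dots,W$ in $O(W\log W)$ time and read off the curve. Together, the two methods give our first theorem.

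**Theorem 1.** *For non-negative integer weights of total $W\ge2$, the cost curve problem can be solved in $O(n\log n+\min\{K^2,n\sqrt K\}\log n\log W)$ time. It can also be solved in $O(n\log n+W\log W)$ time, which is $O(n\log n)$ for unit weights.*

## 4. The lower bound

Fix $\kappa\in(1/2,1]$ and put $\gamma=\min\{2\kappa,1+\kappa/2\}>1$. Let $\Psi$ be a formula with $\nu$ variables and size polynomial in $\nu$, where $\nu$ is large. We may assume that $\Psi$ has binary AND and OR gates and literals at its leaves. Put
$$\lambda=\frac{\nu}{2\gamma},\qquad \beta=\lfloor\kappa\lambda/2\rfloor,\qquad G=2^{\lfloor(\gamma-\kappa)\lambda\rfloor}.$$
Call $2\beta$ of the variables *inner* and the others *outer*. Divide the assignments of the outer variables into *batches* of size $G$. There are $2^{\nu-2\beta}/G=O(2^{\nu/2})$ batches. For each batch, we will decide whether one of its members extends to a satisfying assignment by computing $O(\nu)$ curves, each for at most $2^{\lambda+o(\nu)}$ intervals.

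### 4.1. Evaluating a formula along a progression

Let $\ell=\lceil2\log\beta\rceil$ and $H=\lceil\beta/\ell\rceil$. By the prime number theorem, we can choose $H$ distinct primes between $2^\ell$ and $2^{\ell+1}$. Their product is at most
$$S=2^{(\ell+1)H}=2^{\beta+o(\nu)}.$$
Divide the inner variables into $2H$ groups of size at most $\ell$, two for each prime. A pair of integers $(\xi,\eta)$ *encodes* the inner assignment in which the two groups of a prime $p$ receive the low-order bits of $\xi\bmod p$ and of $\eta\bmod p$. By the Chinese remainder theorem, every inner assignment is encoded by a pair with $0\le\xi<S$ and $1\le\eta\le S$.

**Lemma 3.** *There are an integer $T=\mathrm{poly}(\nu)$, a power of two $B=O(T)$, and a state $\sigma^*\in\{1,\dots,B-2\}$ with the following property. For each outer assignment $A$, each $1\le t\le T$ and each integer $o\ge0$, one can compute in polynomial time a nondecreasing map $g_{A,t,o}$ of $\{0,\dots,B-1\}$ to itself that fixes $0$ and $B-1$. For all $\xi,\eta\ge0$, applying*
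$$g_{A,1,\xi+\eta},\quad g_{A,2,\xi+2\eta},\quad\dots,\quad g_{A,T,\xi+T\eta}$$
*in this order takes $\sigma^*$ to $B-1$ if $A$ and the assignment encoded by $(\xi,\eta)$ satisfy $\Psi$, and to $0$ otherwise.*

**Proof.** An inner literal depends only on $(\xi,\eta)$ modulo one prime $p$. Replace it by a tree of OR gates over the pairs $(\xi_0,\eta_0)\in\mathbb Z_p^2$ that make it true. Represent each such pair by an AND of two new leaves. Number the leaves of the resulting formula $1,\dots,T$ from left to right. Since $p=O(\beta^2)$, we have $T=\mathrm{poly}(\nu)$.

Given $A$ and $o$, assign a truth value to leaf $t$ as follows. An outer literal takes its value from $A$. A new leaf belonging to $(\xi_0,\eta_0)$ is true when $o\equiv\xi_0+t\eta_0\pmod p$.

Suppose that every leaf $t$ is evaluated at $o=\xi+t\eta$. The two leaves of a pair have consecutive numbers, so both are true exactly when $(\xi,\eta)\equiv(\xi_0,\eta_0)\pmod p$. Hence the new formula has the same value as $\Psi$.

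For each subformula we now construct a sequence of nondecreasing maps $\mathbb Z\to\mathbb Z$ whose composition acts as follows:
$$\sigma\mapsto\sigma+1\ \ (\sigma>0),\qquad \sigma\mapsto\sigma-1\ \ (\sigma<0),\qquad 0\mapsto\begin{cases}1&\text{if the subformula is true,}\\-1&\text{otherwise.}\end{cases}$$
For a leaf, this rule is itself a nondecreasing map. For $\Phi_1\wedge\Phi_2$, we use four steps:

1. Apply the sequence of $\Phi_1$.
2. Subtract one if the state is positive.
3. Apply the sequence of $\Phi_2$.
4. Add one if the state is at most $-2$.

A state $\sigma>0$ passes through $\sigma+1,\sigma,\sigma+1,\sigma+1$. A state $\sigma<0$ passes through $\sigma-1,\sigma-1,\sigma-2,\sigma-1$. If $\Phi_1$ is false, then $0$ passes through $-1,-1,-2,-1$. If $\Phi_1$ is true, then $0$ passes through $1,0,\pm1,\pm1$, with the sign given by $\Phi_2$. So the rule holds. An OR gate uses the mirror image of steps 2 and 4.

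The whole sequence has fewer than $3T$ maps, and each moves a state by at most one. So the trajectory of $0$ stays in $[-3T,3T]$. Let $B$ be the least power of two with $B\ge6T+3$. Identify the states $1,\dots,B-2$, in order, with a range of integers containing $[-3T,3T]$, and clamp the values of all maps to that range. Let $\sigma^*$ correspond to the integer $0$, and let all maps fix the two extreme states $0$ and $B-1$.

Append a map that fixes the extreme states, sends the states of positive integers to $B-1$, and sends the other states to $0$. Finally, let $g_{A,t,o}$ be the map of leaf $t$ followed by all maps that come before the next leaf, or by all remaining maps if $t=T$. □

### 4.2. Making the greedy runs test assignments

Let $\tau(w)$ be the largest number of divisors of a positive integer that is at most $2w$. It is classical that $\tau(w)=w^{o(1)}$ [7]. Let $w$ be the least power of two with
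$$w\ge BS\cdot\max\{T+1,\ 12\,\tau(w)\log w\}.\tag{2}$$
Then $w=S^{1+o(1)}=2^{\kappa\lambda/2+o(\nu)}$. Put
$$u_0=4w,\qquad M=u_0w=4w^2,\qquad Q=BSu_0 .$$
All thresholds will be integers in $[M,M+Q)$. By (2),
$$\frac QM=\frac{BS}{w}\le\frac1{12\,\tau(w)\log w}.\tag{3}$$

**Lemma 4.** *Let $X=u_0\bigl(4w^2+w(T+1)G\bigr)$. There are a set $\mathcal C$ of integers in $[M,M+Q)$ and, for each $c\in\mathcal C$, integers $h_c=O(w+TG)$ and $0\le z_c\le2w$, all independent of the batch, with the following property.*

*For each batch there is a layout on the points $0,u_0,2u_0,\dots,X-u_0$ with $\alpha(X-u_0)=X+u_0$. In any extension of this layout whose next points are $X,X+u_0,\dots,X+2wu_0$, the following are equivalent:*

* *some member of the batch extends to a satisfying assignment of $\Psi$;*
* *$F_c^{h_c}(0)\ge X+u_0z_c$ for some $c\in\mathcal C$.*

*All these objects can be computed in $\mathrm{poly}(\nu)$ time per point.*

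**Proof.** Write $u=u_0$, and refer to the point $uj$ as *position* $j$. We use thresholds
$$c=u(d-2)+s,\qquad d=w+B\eta,\quad 1\le\eta\le S,\quad 0\le s<u.$$
They lie in $[M,M+Q)$, and $w<d\le2w$. The layout has two parts.

*The first part spreads out the runs.* For $0\le j<uw$, put
$$\alpha(uj)=u(j+1)+\lfloor j/w\rfloor.$$
A jump from position $j$ has length $d-1$ if $j<(u-s)w$, and length $d$ otherwise. So the run makes
$$\rho=\lceil(u-s)w/(d-1)\rceil$$
short jumps. It enters the second part at the position in $[uw,uw+d)$ that is congruent to $-\rho$ modulo $d$.

As $u-s$ goes from $1$ to $u$, the number $\rho$ starts at $1$, increases in steps of at most one, and ends at a value of at least $uw/(2w)=2w\ge d$. Thus, for fixed $\eta$, each of the first $d$ positions of the second part is the entry position for some $s$.

*The second part tests assignments.* It consists of $G$ *stages*, one for each outer assignment $A$ in the batch. A stage consists of *layers* $0,\dots,T$. A layer consists of $v=w/B$ *blocks*, with offsets $0,\dots,v-1$. A block consists of $B$ consecutive positions, which represent the states $0,\dots,B-1$.

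Each block carries a nondecreasing map on its states. In layer $t\ge1$ of the stage of $A$, the block of offset $o$ carries $g_{A,t,o}$. In layer $0$, a block of offset less than $S$ is a *start block*: it fixes $B-1$ and sends every other state to $\sigma^*$. The other blocks of layer $0$ carry the identity.

Together these maps form a nondecreasing map $g$ on positions that keeps each position in its block. Put
$$\alpha(uj)=u\bigl(g(j)+2\bigr).$$
The function $\alpha$ is nondecreasing across both parts, and $|\alpha(x)-x|\le(B+2)u\le M$. Every block map fixes $B-1$, so $\alpha(X-u)=X+u$. A jump takes position $j$ to $g(j)+d$. In other words, it applies the map of the current block to the state and advances by $v+\eta$ blocks.

For each $\eta$ and each of the first $v+\eta$ blocks, put into $\mathcal C$ one threshold with this $\eta$ whose run enters the second part at that block in state $0$. The sequence of blocks visited by a run does not depend on the batch. For every $\eta$, every block is visited by one of these runs.

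A run in state $B-1$ stays in that state. A run in state $0$ stays in state $0$ until it visits a start block, say of offset $\xi$ in the stage of $A$. By (2), $\xi+T\eta<(T+1)S\le v$. So the run next visits layers $1,\dots,T$ of that stage, at offsets $\xi+\eta,\dots,\xi+T\eta$. By Lemma 3, it leaves the stage in state $B-1$ if $A$ and $(\xi,\eta)$ satisfy $\Psi$, and in state $0$ otherwise. Consequently, some run leaves the second part in state $B-1$ if and only if some member of the batch extends to a satisfying assignment.

Let $h_c$ be the number of jumps after which the run of $c$ first reaches a point at least $X$. The run visits at most $4w$ positions in the first part and at most one in each layer, so $h_c=O(w+TG)$. It arrives at $X+u(By+\sigma)$, where $\sigma\in\{0,B-1\}$ is its state and $0\le y<v+\eta$. Neither $h_c$ nor $y$ depends on the batch. Take $z_c=By+B-1<d$. □

### 4.3. Reading the outcomes from the curve

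Lemma 4 records an outcome as a small difference in position. The next lemma turns it into a difference in the number of jumps.

**Lemma 5.** *For every nonempty $\mathcal D\subseteq\mathcal C$, the layouts of Lemma 4 have a common continuation by $O(w^2\log w)$ points, beginning with $X,X+u_0,\dots,X+2wu_0$, with the following property. For at least $|\mathcal D|/6$ thresholds $c\in\mathcal D$ there is a positive integer $t_c=O(w^2)$ such that every point $x$ of the extended layout satisfies*
$$x\ge X+u_0z_c\iff F_c^{t_c}(x)\text{ is the last point}.$$
*The continuation, these thresholds and the numbers $t_c$ are independent of the batch, and can be computed in $w^4\,\mathrm{poly}(\nu)$ time.*

We postpone the proof to Section 4.4 and first complete the reduction. Say that the continuation *serves* the thresholds for which the equivalence is provided. Apply Lemma 5 to $\mathcal C$, then to the thresholds not yet served, and so on. After $O(\log Q)=O(\nu)$ rounds, every threshold is served by some continuation. This is done once for all batches. Since $\kappa/\gamma\le2/3$, it takes time
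$$w^4\,\mathrm{poly}(\nu)=2^{\kappa\nu/\gamma+o(\nu)}\le2^{2\nu/3+o(\nu)}.$$

For each batch and each continuation, convert the extended layout to intervals by Lemma 1. If $c$ is served, then
$$F_c^{h_c}(0)\ge X+u_0z_c\iff\mathrm{opt}(h_c+t_c-1)\le c+2M.$$
By Lemma 4, these comparisons together decide whether $\Psi$ is satisfiable.

We now bound the size of each instance.

* It has $O(wTG+w^2\log w)$ intervals. This is at most $2^{\lambda+o(\nu)}$, because $\gamma-\kappa/2\le1$ and $\kappa\le1$.
* The values of $k$ that we inspect are $O(TG+w^2)$. This is at most $2^{\kappa\lambda+o(\nu)}$, because $\gamma-\kappa\le\kappa$.
* Its weights are at most $4M=2^{\kappa\lambda+o(\nu)}$.

We can therefore pad it with intervals of weight zero to a size $n=2^{\lambda+o(\nu)}$ such that all weights are at most $n$ and all inspected values of $k$ are at most $n^\kappa$.

Suppose that the curve for $K=\lceil n^\kappa\rceil$ can be computed in $O(n^{\gamma-\varepsilon})$ time. We may assume $\gamma-\varepsilon\ge1$. Building and solving all instances then takes time
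$$2^{\nu/2}\cdot2^{(\gamma-\varepsilon)\lambda+o(\nu)}=2^{(1-\varepsilon/(2\gamma))\nu+o(\nu)}.$$
So satisfiability is decided in $O(2^{(1-\delta)\nu})$ time for any $\delta<\min\{1/3,\varepsilon/(2\gamma)\}$. This range of $\delta$ does not depend on the polynomial that bounds the size of $\Psi$. We have reached the main theorem.

**Theorem 2.** *Assume SETH, or only Formula-SETH. For every $\kappa\in(1/2,1]$ and $\varepsilon>0$, no algorithm solves the cost curve problem with $K=\lceil n^\kappa\rceil$ in $O(n^{\min\{2\kappa,\,1+\kappa/2\}-\varepsilon})$ time, even when all weights are integers in $[0,n]$.*

For $\kappa\le1/2$, Theorem 1 is within polylogarithmic factors of the time needed to read the input when the weights are polynomially bounded integers. Taking $\kappa=1$ and $\kappa=2/3$ in Theorem 2, and querying every $k\le K$, gives a consequence for data structures.

**Corollary 1.** *Assume Formula-SETH and let $\varepsilon\in(0,1/3)$. No data structure for weighted intervals that reports $\mathrm{opt}(k)$ on query $k$ has*

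* *preprocessing time $O(n^{3/2-\varepsilon})$ and query time $O(n^{1/2-\varepsilon})$, or*
* *preprocessing time $O(n^{4/3-\varepsilon})$ and query time $\tilde O(k^{1-\varepsilon})$.*

### 4.4. Proving Lemma 5

For a point $x$ other than the first, let $x^-$ be the preceding point. A pair of points $x\to y$ is a *link* for $c$ if
$$\alpha(x^-)+c<y\le\alpha(x)+c .$$
Since $\alpha$ is nondecreasing, every point $p$ then satisfies $p\ge x$ if and only if $F_c(p)\ge y$. It therefore suffices to give a sixth of the thresholds a chain of $O(w^2)$ links from $X+u_0z_c$ to the last point.

The continuation consists of *sections* with *units* $u=u_0,2u_0,4u_0,\dots,M$. A section with unit $u$, origin $Y$ and length $J$ has the points $Y+uj$ for $0\le j<J$, and
$$\alpha(Y+uj)=Y+u(j+2)+\varphi(j),\qquad 0\le\varphi(j)\le u.\tag{4}$$
We call $Y+uj$ *position* $j$ of the section, also when $j\ge J$. The first section has origin $X$. The section after one with parameters $u,Y,J$ has origin $Y+uJ$. The last section has three points and $\varphi=0$. Each of the other $\log w$ sections will have $\varphi(J-1)=u$.

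With these conventions, the point preceding a section of unit $u$ and origin $Y$ has $\alpha$-value $Y+u$. This is the value that the right-hand side of (4) takes at $j=-1$ if we set $\varphi(-1)=0$. It follows that $\alpha$ is nondecreasing throughout. Also $x\le\alpha(x)\le x+2M$ in every section, so we obtain a layout.

**Claim.** *Consider a section with unit $u\le M/2$, and let $m=M/u$. Suppose that each threshold $c$ in a subset of $\mathcal C$ is given a starting position in $[0,2m]$. One can choose $\varphi$ and $J$, with $2m<J=O(M)$ and $\varphi(J-1)=u$, so that all but a $1/(2\log w)$ fraction of these thresholds have a chain of $O(u)$ links from their starting position to a position in $[0,m]$ of the next section.*

**Proof.** Note that $m$ is even and $2\le m\le w\le u$. Write each threshold uniquely as
$$c=u(d-1)-t,\qquad 1\le t\le u,$$
and call $d$ its *stride* and $t$ its *type*. Then $d=m+2+\lfloor(c-M)/u\rfloor$. By (3), $c-M<M/2$, so
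$$m+2\le d\le 3m/2+1\le2m.$$
Distinct thresholds of the same type have distinct strides, which differ by less than $Q/u$.

By (4), $\alpha(Y+uj)+c=Y+u(j+d+1)+\varphi(j)-t$. This gives two rules for $0\le j<J$, each valid whenever its target is a point of the layout:

* (a) if $\varphi(j-1)<t$, then $j\to j+d$ is a link;
* (b) if $\varphi(j)\ge t$, then $j\to j+d+1$ is a link.

*Choosing $\varphi$.* The *progression* of a threshold is the residue class of its starting position modulo its stride. Choose $\Lambda$ uniformly from the integers in $(2m,2m+4m^2]$. Beginning at position $\Lambda$, lay out consecutive *zones* $Z_1,\dots,Z_u$ of $m+2$ positions each. Put $J=\Lambda+u(m+2)+2m+1$, which is $O(um)=O(M)$.

Let $\varphi=0$ before $Z_1$ and $\varphi=u$ after $Z_u$. For $j\in Z_t$, let
$$\varphi(j)=\begin{cases}t&\text{if $j$ lies in the progression of a given threshold of type $t$,}\\ t-1&\text{otherwise.}\end{cases}$$
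Thus $\varphi<t$ before $Z_t$, and $\varphi\ge t$ after $Z_t$.

Call a threshold of type $t$ *good* if its progression contains a position $j\in Z_t$ such that $j-1$ lies in the progression of no other given threshold of type $t$.

*Good thresholds have chains.* For such a position $j$ we have $\varphi(j-1)<t=\varphi(j)$. Rule (a) leads from the starting position to $j$. At $j$ both rules apply, so we may continue to either $j+d$ or $j+d+1$. Both positions lie after $Z_t$ and before $J$. From either one, rule (b) continues in steps of $d+1$.

Let $J+o$ and $J+o'$ be the first terms of these two sequences that are at least $J$. Then $0\le o,o'\le d$ and $o'\equiv o+1\pmod{d+1}$. So either $o'=o+1$ or $o'=0$, and in both cases one of $o,o'$ is even. The corresponding term is a point of the next section, at position at most $d/2\le m$ there. The chain leading to it has $O(J/m)=O(u)$ links.

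*Most thresholds are good.* Fix a threshold of type $t$ and stride $d$. The first position of $Z_t$ is uniform on $4m^2$ consecutive integers. So it lies in any given residue class modulo $q\le4m^2$ with probability at most $2/q$.

The progression misses $Z_t$ for exactly $d-m-2\le Q/u$ residues of this first position modulo $d$. This event has probability at most $2Q/(ud)\le2Q/M$.

Now take another threshold of type $t$, with stride $d'$. Consider the integers $j$ that lie in the first progression and have $j-1$ in the second. They form at most one residue class modulo $\operatorname{lcm}(d,d')\le4m^2$. The probability that $Z_t$ contains one of them is at most
$$\frac{2(m+2)}{\operatorname{lcm}(d,d')}=\frac{2(m+2)\gcd(d,d')}{dd'}\le\frac{2\gcd(d,d')}{m}.$$
A divisor $q$ of $d$ divides at most $2Q/(uq)$ integers $d'$ with $0<|d'-d|<Q/u$. Since $d\le2w$, we obtain
$$\sum_{d'}\gcd(d,d')\le\sum_{q\mid d}q\cdot\frac{2Q}{uq}\le\frac{2\tau(w)Q}{u}.$$
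Hence the threshold fails to be good with probability at most
$$\frac{2Q}M+\frac{4\tau(w)Q}M\le\frac{6\tau(w)Q}{M}\le\frac1{2\log w},$$
where the last step is (3). So for some value of $\Lambda$, at most this fraction of the thresholds are not good. □

We apply the claim to the sections in order, each time keeping only the good thresholds. In the first section $m=w$, and the starting positions are $z_c\le2w$. Since $m$ halves from one section to the next, each application supplies valid starting positions for the following one.

After $\log w$ applications, at least half of $\mathcal D$ has a chain to one of the three points of the last section. Choose the point at which most of these chains end, and delete the points after it. This destroys no link of those chains, so at least $|\mathcal D|/6$ thresholds have a chain to the last point. Each chain has $\sum_uO(u)=O(M)=O(w^2)$ links, and the continuation has $O(w^2\log w)$ points.

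To find $\Lambda$ deterministically in a section, try all $4m^2\le M$ values. For each value, compute the position, if any, of every progression in its own zone, and identify the good thresholds by sorting these at most $Q\le M$ positions. The total time is $M^2\,\mathrm{poly}(\nu)=w^4\,\mathrm{poly}(\nu)$. Nothing in the construction depends on the batch. This completes the proof of Lemma 5, and with it the proof of Theorem 2. □

## References

[1] A. Abboud, T.D. Hansen, V. Vassilevska Williams, R. Williams, Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made, in: Proc. STOC, 2016, pp. 375–388.

[2] S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, S. Raghvendra, Computing all optimal partial $p$-Wasserstein matchings on the line, arXiv:2608.18875, 2026.

[3] D.A.M. Barrington, C.-J. Lu, P.B. Miltersen, S. Skyum, Searching constant width mazes captures the $AC^0$ hierarchy, in: Proc. STACS, 1998, pp. 73–83.

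[4] W. Cao, J. Li, S. Li, H. Wang, Balanced splitting on weighted intervals, Oper. Res. Lett. 43 (2015) 396–400.

[5] G.N. Frederickson, S. Zhou, Optimal parametric search for path and tree partitioning, arXiv:1711.00599, 2017.

[6] R. Gusain, S. Rahul, A. Subramanian, A bouquet of results on maximum range sum: general techniques and hardness reductions, arXiv:2509.16008, 2025.

[7] G.H. Hardy, E.M. Wright, An Introduction to the Theory of Numbers, sixth ed., Oxford University Press, 2008.

[8] M.R. Henzinger, V. King, Randomized fully dynamic graph algorithms with polylogarithmic time per operation, J. ACM 46 (1999) 502–516.

[9] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367–375.

[10] W. Le, F. Li, Y. Tao, R. Christensen, Optimal splitters for temporal and multi-version databases, in: Proc. SIGMOD, 2013, pp. 109–120.

[11] K.A. Ross, J. Cieslewicz, Optimal splitters for database partitioning with size bounds, in: Proc. ICDT, 2009, pp. 98–110.

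[12] L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential time, in: Proc. STOC, 1973, pp. 1–9.
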